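# Learning Exactly Truthful Auctions Requires Exponentially Many Samples Even with Independent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who sees only samples of the bidders' values would like to learn a truthful auction with nearly optimal revenue. When item values are independent, polynomially many samples are known to suffice for one bidder, for one item, for a constant fraction of the optimal revenue, or for approximate truthfulness. We show that they do not suffice for exact dominant-strategy truthfulness in general. For two constrained-additive bidders and $m$ items with mutually independent values in $[0,1]$, every learner needs $2^{\Omega(m)}$ samples to come within $1/\mathrm{poly}(m)$ of the optimal revenue. This holds even if only one marginal is unknown, the learner may output a randomized auction, and the benchmark is the best deterministic auction. Estimating the optimal revenue also takes exponentially many samples. The proof uses a chain of incentive constraints through which an exponentially small feature of one marginal determines a price.

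## 1 Introduction

Learning an auction from samples is subject to the curse of dimensionality. With correlated item values, even one bidder can require exponentially many samples (Dughmi, Han, and Nisan 2014). The standard remedy is to assume independent values, so that the prior can be estimated one marginal at a time.

Under this assumption, Gonczarowski and Weinberg (2021) learn an auction within $\varepsilon$ of the optimal revenue from polynomially many samples. Their theorem covers all Lipschitz valuations, including valuations that are additive subject to constraints. The auction is exactly truthful when there is one bidder or one parameter per bidder. Otherwise it is only approximately truthful.

They pose the removal of this approximation, for Bayesian incentives, as their main open problem. For dominant strategies, the natural requirement when the prior is unknown, their results leave two questions:

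- **Q1.** Under independence, can an exactly truthful, nearly optimal auction be learned from polynomially many samples?
- **Q2.** Can the optimal revenue of such auctions at least be estimated from polynomially many samples?

| Result | Values | Setting | Truthfulness | Revenue | Samples |
|---|---|---|---|---|---|
| Cai and Daskalakis (2017) | independent | many bidders and items | exact | constant factor | polynomial |
| Gonczarowski and Weinberg (2021) | independent | one bidder or one parameter | exact | $\mathrm{OPT}-\varepsilon$ | polynomial |
| Gonczarowski and Weinberg (2021) | independent | many bidders and items | approximate | $\mathrm{OPT}-\varepsilon$ | polynomial |
| Dughmi, Han, and Nisan (2014) | correlated | one bidder | exact | constant factor | exponential lower bound |
| **This work** | **independent** | **two bidders** | **exact** | $\mathrm{OPT}-\varepsilon$ | **exponential lower bound** |

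*Table 1: Sample complexity of learning dominant-strategy auctions.*

**Our Contribution.** We answer both questions negatively. Theorem 1 gives a lower bound of $2^{m/9}$ samples at inverse-polynomial accuracy, for two constrained-additive bidders and $m$ indivisible items. It applies simultaneously to deterministic truthfulness, universal truthfulness and truthfulness in expectation. Corollary 1 gives an exponential lower bound for estimation. To our knowledge, these are the first superpolynomial sample lower bounds for these problems with bounded, independent item values.

The obstruction comes from the interaction of the two bidders' incentive constraints. The second bidder's type names one of exponentially many possible values of the first bidder. The seller can raise a price against that type only by sacrificing revenue at the named value. This sacrifice is free if the value lies outside the support, and too costly otherwise. A learner must therefore identify an exponentially large support.

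### 1.1 Related Work

**Single-parameter and simple auctions.** Exactly truthful single-item auctions are learnable from polynomially many samples (Cole and Roughgarden 2014; Guo, Huang, and Zhang 2019). So are simple multi-item auctions that earn a constant fraction of the optimum (Morgenstern and Roughgarden 2016; Cai and Daskalakis 2017).

**Nearly optimal auctions.** Gonczarowski and Weinberg (2021) and Guo et al. (2021) optimize over the product of the empirical marginals. Brustle, Cai, and Daskalakis (2020) extend approximately truthful learning to graphical models. They also prove that optimal Bayesian revenue is continuous in the prior with a polynomial modulus, so the Bayesian analogue of Q2 has a positive answer.

**Restoring exact incentives.** Cai et al. (2021) turn approximate Bayesian incentive compatibility into exact Bayesian incentive compatibility. Gergatsouli, Lucier, and Tzamos (2019) prove exponential lower bounds for black-box reductions. Those bounds count queries to an allocation algorithm, whereas our learner is computationally unrestricted.

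**Techniques.** The monotonicity inequality below is classical (Rochet 1987), as is applying it to different bidders in turn (Roberts 1979; Nisan and Ronen 2001). Hiding a random choice in each of many pairs of points is standard in distribution testing (Paninski 2008). The new ingredient is the product prior that links these choices to revenue.

## 2 Preliminary Knowledge

**Auction Model.** There are two bidders and $m$ items. Each bidder has a known downward-closed family of *feasible* bundles. The bidders' types are vectors $t,s\in[0,H]^m$ of item values. A bidder is *constrained-additive*: his value for a set is the largest total value of a feasible subset. A *product prior* makes all $2m$ coordinates independent. Dividing by $H$ rescales the values to $[0,1]$.

**Truthfulness.** An auction maps each pair of bids to random disjoint bundles and payments. We call it *truthful* if, for every type and every opposing bid, bidding one's type maximizes expected utility and gives nonnegative expected utility. These expectations are over the auction's coins only. Let $\mathrm{OPT}(D)$ be the supremum of the revenue of truthful auctions under a prior $D$. Let $\mathrm{OPT}_{\det}(D)$ be the same for deterministic truthful auctions.

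**Lemma 1 (Normal Form).** *Every truthful auction can be replaced, without lowering revenue at any profile, by a truthful auction that allocates only feasible bundles and has nonnegative expected payments.*

We assume this form throughout. Write $x(t,s)$ and $z(t,s)$ for the vectors of item allocation probabilities of bidders 1 and 2, and $u_1,u_2$ for their utilities. Truthfulness gives
$$u_1(t',s)\ge u_1(t,s)+x(t,s)\cdot(t'-t). \tag{1}$$
Adding the same inequality with $t,t'$ exchanged gives
$$\big(x(t',s)-x(t,s)\big)\cdot(t'-t)\ge0. \tag{2}$$
Both inequalities also hold for bidder 2.

**Deficit.** Let $W(t,s)$ be the maximum welfare. The *loss* $\Lambda(t,s)$ is $W(t,s)$ minus the auction's expected welfare. The *deficit* is $W$ minus the expected payments:
$$\mathrm{Def}(t,s)=\Lambda(t,s)+u_1(t,s)+u_2(t,s).$$
All three terms are nonnegative. Maximizing revenue is the same as minimizing the expected deficit.

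**Notation.** Write $[k]=\{1,\dots,k\}$, let $e_j$ be the unit vector of item $j$, and let $s(A)=\sum_{j\in A}s_j$. The expression $\mathbb E[X;\mathcal E]$ means $\mathbb E[X\mathbf 1_{\mathcal E}]$. Asymptotic notation refers to $m\to\infty$ and is uniform over all auctions and priors considered.

## 3 A Family of Product Priors

Set $J=\lfloor(m-12)/8\rfloor$ and $K=2J+2$, so that $K\le m/4$. We first describe the unknown marginal.

**Definition 1 (Paths).** Let $I_\emptyset=[0,1]$. For a binary word $v$, let $I_{v0}$ and $I_{v1}$ be the second and fourth closed fifths of $I_v$. For $b\in\{0,1\}^J$ and $0\le\ell\le J$, let $y_\ell(b)$ and $y_{K-\ell}(b)$ be the right and left endpoints of $I_{b_1\cdots b_\ell}$. Let $y_{J+1}(b)$ be the midpoint of $I_b$.

Thus $1=y_0(b)>\dots>y_K(b)=0$. The step lengths $g_k=y_{k-1}(b)-y_k(b)$ are
$$g_\ell=(3-2b_\ell)5^{-\ell},\qquad g_{K+1-\ell}=(1+2b_\ell)5^{-\ell}\quad(\ell\in[J]),\qquad g_{J+1}=g_{J+2}=\tfrac12 5^{-J}.$$
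In particular, $g_{k-1}\le15g_k$.

Each $g_k$ is determined by $k$ and the single bit $b_{\ell(k)}$, where $\ell(k)=\min\{k,K+1-k,J\}$. Define the index set $\mathcal I=([K]\times\{0,1\})\cup\{*\}$, and put
$$i(k,b)=(k,b_{\ell(k)}),\qquad w_{i(k,b)}=\tfrac{21}{20}g_k<1\qquad(k\in[K]).$$
For $k\in\{0,K+1,K+2\}$ put $i(k,b)=*$, with $w_*=0$.

For $S\subseteq\{0,1\}^J$, let $\mathcal Y_S$ consist of all the endpoints above and the midpoints $y_{J+1}(b)$ with $b\in S$. Define thresholds by $\tau_0(b)=\tau_1(b)=1$, $\tau_{K+2}(b)=0$, and
$$\tau_{k+1}(b)=\min\{y\in\mathcal Y_S:\ y\ge\tau_k(b)-w_{i(k,b)}\}\qquad(k\in[K]).$$
The thresholds move down the path of $b$. One missing midpoint stops them a constant distance from its end.

**Proposition 1.**

*(i) If $y\in\mathcal Y_S$ and $r_i\in\{0,w_i\}$ for all $i$, then $\mathbf 1[y+r_{i(k,b)}\ge\tau_k(b)]$ is nondecreasing in $k\in\{0,\dots,K+2\}$.*

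*(ii) If $b\notin S$, then $\tau_{K+1}(b)\ge1/5$.*

We now build a market in which these thresholds are prices.

**Definition 2 (Market).** The items are:

- four items $Y,N,Z,M$;
- *levers* $L_i$, for $i\in\mathcal I$;
- *clock items* $C_1,\dots,C_{K+1}$;
- *address items* $P_{\ell,0},P_{\ell,1}$, for $\ell\in[J]$.

These are $8J+12$ items, and any remaining items are worthless. Put
$$A=\{Y,C_1,\dots,C_K\},\qquad P(b)=\{P_{\ell,b_\ell}:\ell\in[J]\},$$
$$Q(k,b)=P(b)\cup\{Z,M,C_k\}\cup\{L_j:j\ne i(k,b)\}\qquad(k\in[K+1]).$$
The maximal feasible bundles of bidder 1 are $\{Z,Y,M\}$ and $\{Z,N,L_i\}$ for all $i$. Those of bidder 2 are $P(b)\cup\{N\}$, $P(b)\cup A$ and $Q(k,b)$, for all $b$ and $k$.

We use the scales
$$\Delta=m^2,\quad F=m^{16},\quad c=m^{17},\quad V=m^{18},\quad B=m^{22},\quad T_2=m^{130},\quad T_1=m^{440},\quad H=m^{458},$$
and the probabilities
$$q=m^{-13},\qquad \rho=m^{-25},\qquad p=m^{-133}.$$

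**Definition 3 (Priors).** For nonempty $S$, let $\nu_S$ be the law of $y_k(b)$ drawn as follows. Choose $k$ uniformly from $[K]$. Choose $b$ uniformly from $S$ if $k=J+1$, and uniformly from $\{0,1\}^J$ otherwise.

The prior $D_S$ has the following independent coordinates. Each takes its default value unless a listed exception occurs. Unlisted values are zero.

| Bidder 1 | Default | Exceptions |
|---|---|---|
| $Z$ | $T_1$ or $0$, by a fair coin | |
| $M$ | $2B$ | |
| $Y$ | $2T_1-B+y$, with $y=1$ | $y\sim\nu_S$ w.p. $\rho$; $y=-2\Delta$ w.p. $p$ |
| $N$ | $T_1$ | $T_1-\Delta$ w.p. $p$ |
| $L_i$ | $T_1-r_i$, with $r_i=0$ | $r_i=w_i$ w.p. $\rho$; $r_i=\Delta$ w.p. $p$; value $H$ w.p. $F/H$ |

| Bidder 2 | Default | Exceptions |
|---|---|---|
| $Z$ | $(K+2)T_2$ | |
| $M$ | $2B$ | |
| $L_i$ | $B$ | |
| $P_{\ell,0}$ | $V$ | |
| $P_{\ell,1}$ | $2Vb_\ell$, for a fair bit $b_\ell$ | |
| $Y$ | $T_2$ | lowered by $B$ w.p. $\rho$ |
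| $N$ | $(K+1)T_2$ | lowered by $B$ w.p. $\rho$ |
| $C_k$, $k\le K$ | $T_2$ | lowered by $B$ w.p. $\rho$; raised by $(K+1-k)c$ w.p. $q$ |
| $C_{K+1}$ | $T_2+c/2$ | |

Only bidder 1's value for $Y$ depends on $S$. Write $\bar D$ for the prior with $S=\{0,1\}^J$. Call $S$ a *transversal* if it contains exactly one of $v0,v1$ for every $v\in\{0,1\}^{J-1}$.

We name some types in the support.

- A type of bidder 1 is a *probe* if some coordinate equals $H$.
- A non-probe type is *ordinary* if $y\in[0,1]$, $t_N=T_1$, and $r_i\in\{0,w_i\}$ for all $i$.
- The two default types of bidder 1 are $t^+$, with $t_Z=T_1$, and $t^-$, with $t_Z=0$.
- The *clock type* $s^{k,b}$ of bidder 2 has bits $b$. For $k\le K$, its only exception is that $C_k$ is raised. For $k=K+1$, it has no exception.

For large $m$,
$$\begin{gathered}\Pr[t^\pm]=\tfrac12-O(m^{-24}),\qquad \Pr[s\text{ is a clock type}]=1-O(m^{-24}),\\ \Pr[s^{k,b}]\ge\tfrac q2\,2^{-J},\qquad \Pr[s^{K+1,b}]=(1-O(mq))\,2^{-J}.\end{gathered}\tag{3}$$

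**Proposition 2 (Efficient Allocations).** *For large $m$, the following hold for types in the support and allocations of feasible bundles.*

*(i) At $(t^+,s^{k,b})$, it is efficient to give $\{Z,Y,M\}$ to bidder 1 and $P(b)\cup\{N\}$ to bidder 2. If bidder 1 does not receive $Y$, the loss is at least $c$.*

*(ii) At $(t^-,s^{k,b})$, it is efficient to give $\{N,L_{i(k,b)}\}$ to bidder 1 and $Q(k,b)$ to bidder 2. If bidder 1 does not receive $L_{i(k,b)}$, the loss is at least $c/2$.*

*(iii) If $t$ is not a probe and bidder 1 receives neither $Y$ nor a pair $\{N,L_j\}$, the loss is at least $T_1/2$.*

*(iv) If $t$ is ordinary, $t_Z=T_1$, and bidder 2 receives neither $N$ nor all of $A$, the loss is at least $T_2/2$.*

*(v) If $t$ is ordinary, then $W(t,s)\le W_0(t)+O(mB)$. Here $W_0(t)=3T_1+(K+1)T_2$ if $t_Z=T_1$, and $W_0(t)=2T_1+(K+3)T_2$ otherwise.*

## 4 Revenue With and Without Missing Points

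Let $R=F+2\Delta+B/2$. When half of the midpoints are missing, the seller can use the higher thresholds of Proposition 1.

**Proposition 3.** *For every transversal $S$, some deterministic truthful auction satisfies*
$$\mathbb E_{D_S}\mathrm{Def}\le R+\tfrac9{20}+o(1).$$

When all midpoints are present, even a randomized auction cannot match this.

**Proposition 4.** *Every truthful auction satisfies*
$$\mathbb E_{\bar D}\mathrm{Def}\ge R+\tfrac12-o(1).$$

The proof of Proposition 4 has three parts. First, against $s^{k,b}$, efficiency requires offering bidder 1 the lever $L_{i(k,b)}$, and the probes make it expensive to offer any other lever. Second, the rare low values prevent the seller from withholding items from either bidder. Monotonicity extends these conclusions to profiles of exponentially small probability.

Third, we alternate between the bidders. Bidder 1's incentives carry the allocation of $Y$ one step down the path of $b$. Bidder 2's incentives carry it from clock $k$ to clock $k+1$. At the end, a type with $y=0$ receives $Y$, which forces a low price for $Y$.

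## 5 Sample Complexity Under Independence

A learner receives independent samples of $(t,s)$ and outputs an auction. It may be randomized and computationally unbounded. With few samples, its revenue under a random $D_S$ is almost the same as under $\bar D$. This answers **Q1**.

**Theorem 1 (Exponential Lower Bound).** *For every sufficiently large $m$, there are two constrained-additive bidders over $m$ items and a family of product priors on $[0,1]^{2m}$, differing in only one marginal, with the following property. For every learner using at most $2^{m/9}$ samples, some prior $D$ in the family satisfies*
$$\Pr\big[\text{the output is truthful and has revenue at least }\mathrm{OPT}_{\det}(D)-m^{-459}\big]\le2^{-m}.$$

In particular, no bound polynomial in $m$ and $1/\varepsilon$ is possible. The same priors answer **Q2**.

**Corollary 1.** *In the same market, estimating $\mathrm{OPT}(D)$ within $m^{-459}/2$, with probability at least $2/3$ for every product prior on $[0,1]^{2m}$, requires more than $2^{m/17}$ samples. The same holds for $\mathrm{OPT}_{\det}(D)$.*

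## 6 Discussion and Limitations

Constrained-additive valuations lie in the model of Gonczarowski and Weinberg (2021). Theorem 1 therefore shows that their dominant-strategy guarantee cannot be made exact with polynomially many samples. Two bidders are the minimum for this conclusion, since their result is exact for one bidder.

The proof uses the bidders' feasibility constraints, and it does not decide the special case of unconstrained additive bidders. The exponent 459 has not been optimized. We do not address a fixed relative error or give a matching upper bound. The hard marginal is discrete and has gaps at many scales, so the theorem does not exclude positive results under smoothness assumptions.

## Supplementary: Proof Section

Throughout, $m$ is sufficiently large. The symbol $\mathbb E_b$ denotes the uniform average over $\{0,1\}^J$.

### Proof of Lemma 1

Replace each allocated set by a feasible subset of maximum value under the recipient's bid. Truthful utilities are unchanged, and utilities from misreports do not increase.

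Now fix the opposing bid, and let $\pi_0$ be the expected payment of the zero type. That type's constraints imply that $\pi_0\le0$ and that every bid has expected payment at least $\pi_0$. Subtract $\pi_0$ from all of this bidder's payments. Incentives are unchanged, revenue does not decrease, and expected payments become nonnegative. Utilities remain nonnegative because bidding zero is now free. ∎

### Proof of Proposition 1

(i) For $k\in[K]$, the inequality $y+r_{i(k,b)}\ge\tau_k$ implies $y\ge\tau_k-w_{i(k,b)}$. Since $y\in\mathcal Y_S$, it follows that $y\ge\tau_{k+1}$. The case $k=0$ holds because $r_*=0$ and $\tau_0=\tau_1$. The case $k=K+1$ holds because $\tau_{K+2}=0$.

(ii) Suppress $b$ from the notation. We use two facts about an interval $I_v$ of depth $\ell$.

- Every point of $\mathcal Y_S$ in its interior is at distance at least $5^{-\ell}/5$ from both endpoints.
- For $\ell\ge1$ and $k\in\{\ell,K+1-\ell\}$, we have $w_{i(k)}-g_k=g_k/20<5^{-\ell}/5$.

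By induction, these give $\tau_{\ell+1}=y_\ell$ for $0\le\ell\le J$. Since $b\notin S$, the interior of $I_b$ contains no point of $\mathcal Y_S$. The next two weights are smaller than its length $5^{-J}$, so $\tau_{J+3}=y_J>y_{J+2}$.

Thus $\tau_{K-\ell+1}>y_{K-\ell}$ holds for $\ell=J$. Whenever it holds, the first fact strengthens it to
$$\tau_{K-\ell+1}\ge y_{K-\ell}+5^{-\ell}/5.$$
For $\ell\ge1$, the second fact then gives $\tau_{K-\ell+2}>y_{K-\ell+1}$, which is the same assertion for $\ell-1$. At $\ell=0$, the display reads $\tau_{K+1}\ge1/5$. ∎

### Proof of Proposition 2

Bidder 2 values every feasible bundle at $O(mT_2)=o(T_1)$. Up to a total error of $O(mB)=o(T_2)$ per bundle, he values $Z$ at $(K+2)T_2$, $N$ at $(K+1)T_2$, $Y$ and each clock item at $T_2$, and everything else at zero.

(i) Put $\beta=s^{k,b}(P(b))$, the largest value of any $P(b')$. The stated allocation has welfare $3T_1+B+1+(K+1)T_2+\beta$. Consider any other allocation.

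- If bidder 1 lacks $Z$, welfare is smaller by at least $T_1/2$.
- If he holds $Z$ and $Y$, the two bidders' values are at most $3T_1+B+1$ and $(K+1)T_2+\beta$.
- If he holds $Z$ but not $Y$, they are at most $3T_1$ and $(K+1)T_2+Kc+\beta$.

The claim follows because $B-Kc\ge c$.

(ii) Bidder 2's most valuable feasible bundle is $Q(k,b)$. Every other feasible bundle is worth at least $c/2$ less, and every one without $M$ is worth at least $2B$ less. In the stated allocation bidder 1 has value $2T_1$. Compare any allocation with it.

- If bidder 1 holds $L_{i(k,b)}$, neither bidder gains.
- If he holds another lever, he does not gain, and bidder 2 loses at least $c/2$.
- If he holds $M$, he gains at most $B+1$, and bidder 2 loses at least $2B$.
- If he holds neither $M$ nor a lever, he loses at least $B-1$, and bidder 2 does not gain.

(iii) The welfare is at most $t_Z+T_1+o(T_1)$. Giving bidder 1 a bundle $\{Z,N,L_j\}$ yields at least $t_Z+2T_1-2\Delta$.

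(iv) Allocating $\{Z,Y,M\}$ and $\{N\}$ yields at least $3T_1+(K+1)T_2$. If bidder 2 holds $Z$, welfare is at most $2T_1+o(T_1)$. Otherwise the hypothesis bounds his value by $KT_2+O(mB)$, while bidder 1's value is at most $3T_1+B+1$.

(v) Bidder 1's value is at most $t_Z+2T_1+B+1$. Bidder 2's value is at most $(K+3)T_2+O(mB)$, and at most $(K+1)T_2+O(mB)$ without $Z$. When $t_Z=T_1$, every efficient allocation gives $Z$ to bidder 1. ∎

### Proof of Proposition 3

Each bidder receives a favorite entry from a menu that depends only on the other bid. Every menu contains the empty bundle at price zero. This ensures truthfulness on the whole type space, provided the chosen bundles are disjoint.

If $s$ is outside the support, bidder 1's menu has no other entry. If $t$ is not an ordinary type in the support of $D_S$, bidder 2's menu has no other entry. Disjointness therefore needs checking only when both bids are in the support and $t$ is ordinary.

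**Bidder 1's menu.** For $s$ in the support with bits $b$, put
$$\kappa(s)=\min\Big\{K+2,\ \max\Big\{0,\ \Big\lfloor K+1+\frac{s_N-s(A)}c\Big\rfloor\Big\}\Big\}.$$
Then $\kappa(s^{k,b})=k$. With $i=i(\kappa(s),b)$ and $\tau=\tau_{\kappa(s)}(b)$, offer the following entries.

| Bundle | Price | Utility of an ordinary type |
|---|---|---|
| $\{N,L_i\}$ | $2T_1-2\Delta$ | $2\Delta-r_i$ |
| $\{Z,N,L_i\}$ | $3T_1-2\Delta$ | $t_Z-T_1+2\Delta-r_i$ |
| $\{Z,Y,M\}$ | $3T_1+B-2\Delta+\tau$ | $t_Z-T_1+2\Delta+y-\tau$ |
| $\{L_j\}$, for each $j$ | $H-3\Delta$ | negative |

Break ties toward the higher price. An ordinary type with $t_Z=0$ takes $\{N,L_i\}$. One with $t_Z=T_1$ takes $\{Z,Y,M\}$ if $y+r_i\ge\tau$, and $\{Z,N,L_i\}$ otherwise.

**Bidder 2's menu.** Let $\hat s_j$ be bidder 2's largest possible value for item $j$ under the prior. For ordinary $t$ there are three cases.

*(a) $t_Z=0$.* Offer $\{Z,C_{K+1}\}$ and every $Q(k,b)$, each priced at its value under $\hat s$. No type in the support can obtain positive utility. Give $Q(k,b)$ to $s^{k,b}$, and give $\{Z,C_{K+1}\}$ to every other type in the support. These choices have utility zero and are disjoint from bidder 1's bundle.

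*(b) $t_Z=T_1$ and $y=1$.* Offer each $P(b')\cup\{N\}$ at its value under $\hat s$ minus $B$. For a type with bits $b$, the choice $b'=b$ is optimal and has utility $B$ or $0$; give him that bundle. Since $\tau\le1$, bidder 1 takes the disjoint bundle $\{Z,Y,M\}$.

*(c) $t_Z=T_1$ and $y<1$.* For each $b'$, let $\kappa^*(b')$ be the least $k$ with $y+r_{i(k,b')}\ge\tau_k(b')$. It lies in $[K+2]$. Offer
$$P(b')\cup A\ \text{ at }\ (K+1)T_2-2B,$$
$$P(b')\cup\{N\}\ \text{ at }\ (K+1)T_2-2B+(\kappa^*(b')-K-1)c.$$
For a type with bits $b$, replacing $b'\ne b$ by $b$ adds at least $V$ in value and at most $(K+1)c<V$ in price. The entry $P(b)\cup\{N\}$ has positive utility. Breaking ties toward $N$, he takes it exactly when
$$s_N-s(A)\ge(\kappa^*(b)-K-1)c,$$
that is, when $\kappa(s)\ge\kappa^*(b)$. Otherwise he takes $P(b)\cup A$. By Proposition 1(i), he takes $N$ exactly when bidder 1 takes $Y$. The bundles are disjoint in both cases.

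**The deficit.** We divide the support into four parts.

*Probes.* Here $W\le H+O(T_1)$. Given $s$, the event $t_{L_i}=H$ has probability $F/H$. Every other probe buys a single lever at price $H-3\Delta$, since the remaining entries give utility at most $2\Delta+1$. The total contribution is at most $F+O(mT_1F/H)=F+o(1)$.

*Types that are neither probes nor ordinary.* The entry $\{N,L_i\}$ has nonnegative utility, so by the tie-breaking rule bidder 1 pays at least $t_Z+2T_1-2\Delta$. The deficit is $O(mT_2)$ and the probability is at most $mp$. The contribution is $o(1)$.

*Ordinary $t$, where $t\ne t^\pm$ or $s$ is not a clock type.* In cases (a)–(c), the payments total at least $W_0(t)-O(B)$. By Proposition 2(v) and (3), the contribution is $O(mB\cdot m^{-24})=o(1)$.

*The profiles $(t^\pm,s^{k,b})$.* The allocation is efficient by Proposition 2(i) and (ii). The deficit is $2\Delta$ at $t^-$, and $2\Delta+1-\tau_k(b)+B$ at $t^+$.

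Clock types with $k\le K$ have total probability $o(1)$. Summing the four parts gives
$$\mathbb E_{D_S}\mathrm{Def}\le R+\tfrac12\,\mathbb E_b[1-\tau_{K+1}(b)]+o(1).$$
Half of all $b$ lie outside $S$, so Proposition 1(ii) bounds the last expectation by $9/10$. ∎

### Proof of Proposition 4

Probabilities and unmarked expectations refer to $\bar D$. We may assume $\mathbb E\,\mathrm{Def}\le R+1$. In particular, $\mathbb E\Lambda\le B$.

Define the *path types* as follows. Put $t^{0,b}=t^+$. For $k\in[K]$, obtain $t^{k,b}$ from $t^+$ by setting $y=y_k(b)$ and $r_{i(k,b)}=w_{i(k,b)}$.

**Step 1: bidder 2 receives $N$ or $A$.** For $j\in A$, put
$$a^{j,b}=s^{K+1,b}-B(e_N+e_j).$$
This type has probability at least $\rho^22^{-J}/2$. For ordinary $t$ with $t_Z=T_1$, define
$$f_0(t)=\sum_{j\in A}\mathbb E_b\big[1-z_N(t,a^{j,b})-z_j(t,a^{j,b})\big],\qquad f(t)=f_0(t)+m^{-3}.$$
No feasible bundle of bidder 2 contains both $N$ and $j\in A$, so each bracket is nonnegative. By Proposition 2(iv), it is at most $2\Lambda(t,a^{j,b})/T_2$. Hence
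$$\mathbb E[f_0(t);\ t\text{ ordinary},\ t_Z=T_1]\le\frac{4B}{T_2\rho^2}=4m^{-58}.$$
For uniform $k\in[K]$ and uniform $b$, the law of $t^{k,b}$ is pointwise at most $4\rho^{-2}$ times bidder 1's prior. This is where the presence of every midpoint is used. It follows that
$$f_0(t^+)=O(m^{-58}),\qquad \sum_{k=1}^K\mathbb E_bf(t^{k,b})\le K(m^{-3}+16m^{-8})=O(m^{-2}).\tag{4}$$

For a clock type $s$ and any $b'$, we have $s-a^{j,b'}=B(e_N+e_j)+\xi$, where $\|\xi\|_1\le2VJ+Kc\le Bm^{-3}$. Apply (2) for bidder 2, divide by $B$, and average over $b'$. This gives, for every clock type $s$,
$$1-f(t)\le z_N(t,s)+z_j(t,s)\le1\qquad(j\in A).\tag{5}$$

Moreover, $s^{k,b}-a^{Y,b}\ge B(e_N+e_Y)$ coordinatewise. By (1),
$$u_2(t^+,s^{k,b})\ge B\big(z_N(t^+,a^{Y,b})+z_Y(t^+,a^{Y,b})\big).$$
Together with (3) and (4), this yields
$$\mathbb Eu_2\ge B/2-o(1).\tag{6}$$

**Step 2: only one lever is offered.** Fix a clock type $s=s^{k,b}$ and put $i=i(k,b)$. Let $\mu_j(s)$ be the maximum of $x_{L_j}(t,s)$ over non-probe types in the support. Put $\mu(s)=\sum_{j\ne i}\mu_j(s)$.

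A non-probe type pays at most $4T_1$. By imitating such a type, a probe with $t_{L_j}=H$ can obtain utility at least $H\mu_j(s)-4T_1$. The event that $L_j$ is the only coordinate equal to $H$ has probability between $(F/H)(1-mF/H)$ and $F/H$. Thus
$$\mathbb E_t[u_1(t,s);\ t\text{ a probe}]\ge F\sum_j\mu_j(s)-o(1).$$
By Proposition 2(ii),
$$\Pr[t^-]\,\Lambda(t^-,s)\ge\Pr[t^-]\,\frac c2\,(1-\mu_i(s))\ge F(1-\mu_i(s)).$$
These two contributions add up to at least $F+F\mu(s)-o(1)$. Average over clock types using (3), and add (6):
$$\mathbb E\,\mathrm{Def}\ge\frac B2+F+F\,\mathbb E[\mu(s);\ s\text{ clock}]+\mathbb E[\Lambda;\ t\ne t^-]+\mathbb E[u_1;\ t\in\{t^+,t^-\}]-o(1).\tag{7}$$
Since $\mathbb E\,\mathrm{Def}\le R+1$, we obtain
$$F\,\mathbb E[\mu(s);\ s\text{ clock}]+\mathbb E[\Lambda;\ t\ne t^-]\le3\Delta.\tag{8}$$

**Step 3: bidder 1 receives $Y$ or $\{N,L_i\}$.** Keep $s$ and $i$ as in Step 2. With $x=x(t,s)$, define
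$$\varphi(t,s)=(1-x_Y-x_N)+(1-x_Y-x_{L_i}).$$
By bidder 1's feasibility constraints, both terms are nonnegative, and the second is at least $x_{L_j}$ for every $j\ne i$.

Obtain $a^\pm$ from $t^\pm$ by setting $y=-2\Delta$, $t_N=T_1-\Delta$ and $r_i=\Delta$. Each of these types has probability at least $p^3/4$. Put
$$\alpha(s)=\max\{\varphi(a^+,s),\varphi(a^-,s)\}.$$
A bundle contributes $0$ to $\varphi$ if it contains $Y$ or $\{N,L_i\}$. It contributes $1$ if it contains another pair $\{N,L_j\}$, and at most $2$ otherwise. Proposition 2(iii) therefore gives
$$\varphi(a^\pm,s)\le\mu(s)+4\Lambda(a^\pm,s)/T_1.$$
By (8),
$$\mathbb E[\alpha(s);\ s\text{ clock}]\le\frac{3\Delta}F+\frac{48\Delta}{T_1p^3}=O(m^{-14}).$$
Put $\zeta(s)=\alpha(s)+2/\Delta$. By (3),
$$\mathbb E_b\,\alpha(s^{K+1,b})=O(m^{-14}),\qquad\sum_{k=1}^{K+1}\mathbb E_b\,\zeta(s^{k,b})=O(1/m).\tag{9}$$

Every path type $t$ satisfies
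$$t-a^+=\Delta(2e_Y+e_N+e_{L_i})+\Big(ye_Y-\sum_jr_je_{L_j}\Big).\tag{10}$$
The last vector has $\ell_1$ norm at most $2$. Hence (2) gives $\varphi(t,s)\le\zeta(s)$. Write $\theta(t,s)=x_Y(t,s)$. At every path type and clock type we conclude that
$$x_N\ge1-\theta-\zeta(s),\qquad 1-\theta-\zeta(s)\le x_{L_i}\le1-\theta,\qquad x_{L_j}\le\zeta(s)\quad(j\ne i).\tag{11}$$

**Step 4: following a path.** Fix $b$. Abbreviate $t^k=t^{k,b}$, $s^k=s^{k,b}$ and $w_k=w_{i(k,b)}$, so that $w_0=0$. Let $k\in[K]$.

*Bidder 1 moves.* We have
$$t^k-t^{k-1}=-g_ke_Y-w_ke_{L_{i(k,b)}}+w_{k-1}e_{L_{i(k-1,b)}},$$
and the two levers are distinct. Apply (2) against $s^k$ and use (11):
$$0\le(w_k-g_k)\big(\theta(t^k,s^k)-\theta(t^{k-1},s^k)\big)+(w_k+w_{k-1})\zeta(s^k).$$
Here $w_k-g_k=g_k/20$ and $w_k+w_{k-1}\le16\cdot\frac{21}{20}g_k$. Therefore
$$\theta(t^k,s^k)\ge\theta(t^{k-1},s^k)-336\,\zeta(s^k).\tag{12}$$

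*Bidder 2 moves.* We have
$$(s^{k+1}-s^k)/c=-(K+1-k)e_{C_k}+(K-k)e_{C_{k+1}},$$
where the second term vanishes if $k=K$. Put $\sigma=z_N(t^k,s^k)$, $\sigma'=z_N(t^k,s^{k+1})$ and $f=f(t^k)$. By (2) and (5),
$$0\le(K+1-k)(\sigma'-\sigma+f)+(K-k)(\sigma-\sigma'+f)\le\sigma'-\sigma+2Kf.$$
There is only one copy of $Y$, so (5) gives $\sigma\ge\theta(t^k,s^k)-f$. There is only one copy of $N$, so (11) gives $\theta(t^k,s^{k+1})\ge\sigma'-\zeta(s^{k+1})$. Combining these three inequalities,
$$\theta(t^k,s^{k+1})\ge\theta(t^k,s^k)-(2K+1)f(t^k)-\zeta(s^{k+1}).\tag{13}$$

At the start of the path, Proposition 2(i), (3) and (8) give
$$\mathbb E_b[1-\theta(t^+,s^{1,b})]=O\Big(\frac{\Delta}{cq}\Big)=O(m^{-2}).$$
Sum (12) and (13) over $k\in[K]$, average over $b$, and use (4) and (9). The result is
$$\mathbb E_b\,\theta(t^{K,b},s^{K+1,b})\ge1-O(1/m).\tag{14}$$

**Step 5: bidder 1's utility.** Let $s=s^{K+1,b}$, so that $i=*$. Applying (1) from $a^-$ gives
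$$u_1(t^-,s)\ge\Delta(2-\alpha(s)).$$
Apply (1) from $a^+$, using (10) and $x_{L_{i(K,b)}}(a^+,s)\le\alpha(s)$:
$$u_1(t^{K,b},s)\ge\Delta(2-\alpha(s))-\alpha(s).$$
Finally, $y_K(b)=0$, so $t^+-t^{K,b}\ge e_Y$ coordinatewise. By (1),
$$u_1(t^+,s)\ge u_1(t^{K,b},s)+\theta(t^{K,b},s).$$
Average these bounds over $b$, using (3), (9) and (14):
$$\mathbb E[u_1;\ t\in\{t^+,t^-\}]\ge(1-O(mq))\cdot\tfrac12\big(4\Delta+1-o(1)\big)=2\Delta+\tfrac12-o(1).$$
Substituting into (7) proves the proposition. ∎

### Proof of Theorem 1

We work on $[0,H]$ and rescale at the end. Choose a transversal $S$ uniformly, and give the learner $n\le2^{m/9}$ samples from $D_S$. Condition on the samples and the learner's coins. This fixes the output auction. We may assume it is truthful, since otherwise the learner has already failed, and we put it in the form of Lemma 1.

Call $v\in\{0,1\}^{J-1}$ *seen* if some sample has $y$ equal to the midpoint of $I_{v0}$ or $I_{v1}$. At most $n$ words are seen. The likelihood of the samples does not depend on the choices of $S$ at unseen words. Conditionally, these choices are therefore independent and uniform.

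Let $d(b)$ be the auction's expected deficit given $y=y_{J+1}(b)$. The other marginals do not depend on $S$, so neither does $d(b)$. Also $0\le d(b)\le2H$. Writing $S(v)$ for the member of $\{v0,v1\}$ in $S$, we have
$$\mathbb E_{D_S}\mathrm{Def}-\mathbb E_{\bar D}\mathrm{Def}=\frac{\rho}{K\,2^{J-1}}\sum_v\Big(d(S(v))-\frac{d(v0)+d(v1)}2\Big).$$

The seen words contribute at most $2Hn/2^{J-1}=o(1)$ in absolute value. The unseen terms are independent and centered. By Hoeffding's inequality, their total contribution is below $-1/100$ with probability at most
$$\exp\Big(-\frac{2^J}{4\cdot10^4H^2}\Big)\le2^{-m}.$$
Outside this event, Proposition 4 gives
$$\mathbb E_{D_S}\mathrm{Def}\ge R+\tfrac{49}{100}-o(1).$$
The deterministic auction of Proposition 3 then earns at least $1/25-o(1)$ more than the learner's auction. After dividing all values and payments by $H=m^{458}$, this gap exceeds $m^{-459}$.

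The learner's success probability, averaged over $S$, is thus at most $2^{-m}$. The same bound holds for some fixed $S$. ∎

### Proof of Corollary 1

The midpoints of $I_{v0}$ and $I_{v1}$ are $2\cdot5^{-J}$ apart, and $W$ is $1$-Lipschitz in $t_Y$. Hence $|\mathbb E_{D_S}W-\mathbb E_{\bar D}W|=o(1)$ for every transversal $S$. Propositions 3 and 4 give
$$\mathrm{OPT}_{\det}(D_S)-\mathrm{OPT}(\bar D)\ge\tfrac1{20}-o(1).$$
After rescaling, this gap exceeds $m^{-459}$. Since $\mathrm{OPT}_{\det}\le\mathrm{OPT}$, an estimator of either quantity with the stated accuracy would distinguish $\bar D$ from every $D_S$ with probability at least $2/3$.

Under either prior, a midpoint is sampled by choosing a uniform word $v$ and then one of $v0,v1$. Under $\bar D$, the last choice is a fresh fair bit. Under $D_S$ with $S$ uniform, it is a fresh fair bit whenever $v$ has not appeared before. The two samples of size $n$ can therefore be coupled to agree unless some $v$ repeats, which has probability at most $n^2/2^J$. For $n\le2^{m/17}$ this is $o(1)$, so no such estimator exists. ∎
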